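# Anchored BFGS: What the qNBO Subroutine Computes Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation in bilevel optimization requires an inverse Hessian-vector product at every step. The qNBO method of Fang et al. (2025) estimates it by repeating the BFGS update at one frozen point, with finite gradient differences and no line search. We ask what this recursion does when the lower-level objective is not quadratic. Our main result is a reduction to dimension one: for a smooth strongly convex objective, the recursion converges in $\mathbb R^n$ from every initial matrix as soon as its restrictions to rays are globally stable. In particular, it converges whenever the condition number $\kappa$ is at most $2$, whereas it can fail for every $\kappa>2$. Normalizing the differences removes this threshold and gives a dimension-free last-iterate rate $1-\Theta(\kappa^{-2})$, which we show to be tight. Finally, we answer a question of Guo and Lewis (2018): repeated BFGS updating at a fixed point finds descent for all $C^1$ strictly convex functions on $\mathbb R^n$ if and only if $n\le2$.

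## 1 Introduction

Hyperparameter tuning, data cleaning and meta-learning are often posed as the bilevel problem

$$\min_x\ \Phi(x):=F(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}f(x,y),$$

where the lower-level (LL) objective $f$ is strongly convex in $y$. Implicit differentiation (Ghadimi and Wang, 2018) gives the hypergradient

$$\nabla\Phi(x)=\nabla_xF-[\nabla^2_{xy}f]^TA^{-1}d,\qquad A=\nabla^2_{yy}f,\quad d=\nabla_yF, \tag{1}$$

with all derivatives taken at $(x,y^*(x))$.

To approximate $A^{-1}d$, SHINE (Ramzi et al., 2022) reuses the quasi-Newton matrix of the LL solver. That matrix need not be accurate in the direction $d$, so qNBO (Fang et al., 2025, Algorithm 3) adds a subroutine $\mathcal B$. It freezes a point $y$, which we call the *anchor*. Given the current matrix $H_k$, it evaluates the LL gradient at $y+\xi_kH_kd$ and updates $H_k$ with the resulting gradient difference. We call $\xi_kH_kd$ the *probe*. One of the two choices recommended by Fang et al. is $\xi_k=1$.

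Their analysis bounds the squared error of the best of the first $Q$ iterates by $\mathcal O(n/Q)$. For non-quadratic $f$, it treats the gradient differences as approximate Hessian-vector products, and it needs the total length of the probes to be bounded. A constant $\xi_k$ does not meet this requirement. The recursion is then a nonlinear dynamical system whose steps neither shrink nor pass a descent test. This leads to our question:

*When the probes do not vanish, when does BFGS updating at a frozen point converge, and what is its limit?*

### 1.1 Main contributions

- **Reduction to rays.** For constant $\xi$, the recursion converges in every dimension and from every $H_0\succ0$, provided that its scalar restrictions to rays are stable (Theorem 3.3). The limit solves a nonlinear secant equation and generally differs from $A^{-1}d$.
- **A sharp threshold.** Convergence holds for all objectives of condition number $\kappa$ if and only if $\kappa\le2$. For larger $\kappa$, we determine the largest safe $\xi$ in terms of the Lipschitz constant of the Hessian, up to a factor $3/2$ (Theorem 3.4).
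- **A probe rule that always converges.** Rescaling each probe by one inner product gives convergence for every $\kappa$ and $H_0$. For $H_0=I/L$, the last iterate has the worst-case rate $1-\Theta(\kappa^{-2})$, independently of $n$ (Theorem 3.6).
- **The descent question.** Without strong convexity and a Lipschitz gradient, the unit-step recursion always finds descent if $n\le2$, but need not if $n\ge3$ (Theorem 3.7).

### 1.2 Additional related work

**BFGS at a fixed point.** The closest earlier work is Guo and Lewis (2018, Section 4). Their Algorithm 4.1 coincides with $\mathcal B$ for $\xi_k=1$ and $d=-\nabla_yf$, stopped at the first probe that lowers $f$. They ask when it must terminate for a $C^1$ strictly convex function. They prove termination for $n=1$ and for quadratics, where their argument shows that the probes tend to the Newton step. We know of no earlier result for non-quadratic strictly convex functions with $n\ge2$.

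**BFGS with moving iterates.** Global results use a line search (Powell, 1976; Byrd and Nocedal, 1989; Jin et al., 2024) or step sizes computed from curvature information (Gao and Goldfarb, 2019; Yu et al., 2025). Unit-step results for general objectives are local (Rodomanov and Nesterov, 2021; Jin and Mokhtari, 2023). None of these covers a frozen anchor.

**Borrowed techniques.** We use the trace-determinant comparison of Powell (1976) and two-time-scale reasoning in the spirit of Borkar (1997). One part of our normal form is an online Newton step (Hazan et al., 2007), which suggests a determinant potential. Self-similar BFGS counterexamples appear in Dai (2002) for nonconvex functions and in Xie (2026) for nonsmooth convex ones, both with line searches.

## 2 Proposed framework

Fix $x$, the anchor $y$, and $d\ne0$. Define

$$\varphi(s)=f(x,y+s)-f(x,y)-\nabla_yf(x,y)^Ts,\qquad e=d/\|d\|,\qquad P=I-ee^T.$$

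Thus $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and $A=\nabla^2\varphi(0)$ when this Hessian exists. Throughout, $\varphi$ is $C^1$ and strictly convex, so all matrices below are positive definite.

> **Algorithm 1: anchored BFGS.** Input: $H_0\succ0$. For $k=0,1,\dots$:
>
> 1. Set $u_k=H_kd$, $\ s_k=\xi_ku_k$ and $p_k=\nabla\varphi(s_k)$.
> 2. Set $H_{k+1}=\Big(I-\dfrac{s_kp_k^T}{p_k^Ts_k}\Big)H_k\Big(I-\dfrac{p_ks_k^T}{p_k^Ts_k}\Big)+\dfrac{s_ks_k^T}{p_k^Ts_k}$.

This is $\mathcal B$ with the BFGS update. We study the *constant rule* $\xi_k=\xi>0$ and propose the *normalized rule* $\xi_k=h\|d\|/(d^Tu_k)$, where $h>0$ is fixed. The analysis has three parts.

**Part 1: the target.** Let $u(\xi)$ be the solution of

$$\nabla\varphi(\xi u)=\xi d. \tag{2}$$

It exists and is unique when $\varphi$ is strongly convex. Equation (2) is the optimality condition of a linearly tilted LL problem, as in differentiation by perturbation (Domke, 2010). For quadratics, $u(\xi)=A^{-1}d$.

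**Part 2: the scalar recursions.** Suppose that $\varphi$ is $C^2$ and strongly convex. For a unit vector $v$ and $r\ge0$, put

$$m(r,v)=\int_0^1v^T\nabla^2\varphi(trv)\,v\,dt,\qquad E(r,v)=\frac{v^T\nabla^2\varphi(rv)\,v}{m(r,v)}.$$

Then $r\,m(r,v)=v^T\nabla\varphi(rv)$. If $v^Td>0$, running the constant rule on the restriction of the problem to the line $\mathbb Rv$ gives

$$r_{k+1}=\frac{\xi\,v^Td}{m(r_k,v)}. \tag{3}$$

This map has a unique fixed point $r_*(v)>0$. In the variable $\ln r$, its derivative is $1-E(r,v)$. We call $v$ **stable** if $E(r_*(v),v)<2$ and (3) converges from every $r_0>0$.

**Part 3: a normal form.** Write

$$H_k=\Gamma_k+\sigma_kz_kz_k^T,\qquad \sigma_k=e^TH_ke,\qquad z_k=H_ke/\sigma_k.$$

Then $e^Tz_k=1$, so $\|z_k\|\ge1$. Also, $\Gamma_k\succeq0$ has kernel $\mathbb Re$. Let $C_k$ be the inverse of $\Gamma_k$ on $e^\perp$. The probe is $s_k=h_kz_k$, where $h_k=\xi_k\|d\|\sigma_k$. Put

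$$g_k=p_k/h_k,\qquad q_k=g_k^Tz_k,\qquad \delta_k=g_k^T\Gamma_kg_k/q_k,\qquad \Delta_k=z_{k+1}-z_k.$$

**Lemma 2.1.** For any positive $\xi_k$,

$$\sigma_{k+1}=\frac{1+\delta_k}{q_k},\qquad \Delta_k=-\frac{\Gamma_kg_k}{1+\delta_k},\qquad \Gamma_{k+1}=\Gamma_k-\sigma_{k+1}\Delta_k\Delta_k^T. \tag{4}$$

Moreover,

$$C_{k+1}=C_k+\frac{Pg_kg_k^TP}{q_k},\qquad \Delta_k=-C_{k+1}^{-1}Pg_k,\qquad \det C_{k+1}=(1+\delta_k)\det C_k. \tag{5}$$

By (4), each change of the direction $z_k$ lowers $\operatorname{tr}\Gamma_k$, which cannot become negative. The direction therefore slows down, while the probe length continues to follow a perturbed copy of (3).

## 3 Theoretical analysis

### 3.1 Assumptions

**Assumption 3.1.** The function $\varphi$ is $\mu$-strongly convex and $\nabla\varphi$ is $L$-Lipschitz. We write $\kappa=L/\mu$.

**Assumption 3.2.** The function $\varphi$ is $C^2$.

Both are implied by the assumptions of Fang et al. (2025). Where we also need $\nabla^2\varphi$ to be Lipschitz, we say so and denote the constant by $\rho$.

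### 3.2 Convergence results

All proofs are in Appendix B. We begin with the constant rule.

**Theorem 3.3 (reduction to rays).** Let Assumptions 3.1 and 3.2 hold, and let $\xi_k=\xi$. Suppose that every unit vector $v$ with $v^Td>0$ is stable. Then, for every $H_0\succ0$, the matrices $H_k$ converge to some $H_\infty\succ0$, and

$$\sum_{k\ge0}\|u_k-u(\xi)\|^2<\infty.$$

If $2$ is not an eigenvalue of $H_\infty\nabla^2\varphi(\xi u(\xi))$, then $u_k$ converges R-linearly.

**Theorem 3.4 (thresholds).** Under Assumptions 3.1 and 3.2, the hypothesis of Theorem 3.3 holds in each of the following cases:

1. $\kappa\le2$, with $\xi$ and $d$ arbitrary.
2. $\nabla^2\varphi$ is $\rho$-Lipschitz and $\xi\|d\|<4\mu^2/\rho$.

Conversely, fix any $\kappa>2$, $n\ge1$, $\xi>0$ and $d\neq0$. There is a $C^\infty$ function $\varphi$ with Lipschitz Hessian, satisfying Assumption 3.1, for which $u_k$ fails to converge from $H_0=\eta I$ for all $\eta>0$ but one. In case 2, the constant $4$ cannot be replaced by any number above $6$.

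**Remark 3.5.** The initial matrix may be arbitrarily far from $A^{-1}$. On the other hand, the limit is $u(\xi)$, so increasing the number of iterations does not remove the bias of the hypergradient estimate.

Next, we turn to the normalized rule, for which $h_k=h$ at every step.

**Theorem 3.6 (normalized probes).** Let Assumption 3.1 hold, and use the normalized rule with any $h>0$.

1. For every $H_0\succ0$, the iterates $u_k$ converge to a vector $u_h$ that does not depend on $H_0$ and solves (2) for some $\xi>0$. If $\nabla^2\varphi$ is $\rho$-Lipschitz, then
$$\|u_h-A^{-1}d\|\le\frac{\rho h\|d\|}{2\mu^2}.$$
2. If $H_0=I/L$, then for all $k\ge0$,
$$\|u_{k+1}-u_h\|\le\frac{3\kappa^{3/2}\|d\|}{\mu}\Big(1-\frac1{\kappa^2}\Big)^{k/2}.$$
3. There is an absolute constant $c$ with the following property. For all sufficiently large $\kappa$, some $\varphi$ on $\mathbb R^2$ satisfies Assumption 3.1 with $\mu=1/6$ and $L=\kappa/6$, and the run from $H_0=I/L$ obeys
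$$\|u_k-u_h\|\ge\frac{\|d\|}{10}\Big(1-\frac c{\kappa^2}\Big)^k\quad\text{for all }k.$$

Finally, we drop both assumptions and consider the question of Guo and Lewis. The variable $x$ is suppressed.

**Theorem 3.7 (descent).** Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ and strictly convex. Run Algorithm 1 with $d=-\nabla f(y)\ne0$ and $\xi_k=1$. Say that the run *finds descent* if $f(y+s_k)<f(y)$ for some $k$.

1. Every run with bounded probes finds descent. This includes all runs under Assumption 3.1.
2. If $n\le2$, every run finds descent.
3. For each $n\ge3$, there are a coercive $C^\infty$ function with everywhere positive definite Hessian and an anchor $y$ for which the run from $H_0=I$ never finds descent. In this run, $f(y+s_k)\to+\infty$.

**Discussion on convergence rate and complexity.** Theorem 3.6 also bounds the cost of $\mathcal B$ inside qNBO. Suppose that $\mu,L,\rho$ are uniform in $x$, that $\|\nabla^2_{xy}f\|\,\|\nabla_yF\|\le G$, and that $\Phi$ is bounded below with $L_\Phi$-Lipschitz gradient. Suppose also that the LL solver returns a point at which formula (1) is within $\sqrt\epsilon/4$ of $\nabla\Phi(x)$. Take

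$$H_0=I/L,\qquad h=\frac{\mu^2\sqrt\epsilon}{2\rho G},\qquad k\ge2\kappa^2\ln\frac{12\kappa^{3/2}G}{\mu\sqrt\epsilon},$$

and return $u_{k+1}$ (or $0$ if $d=0$). The hypergradient error is then at most $3\sqrt\epsilon/4$. An outer step of size $1/L_\Phi$ therefore lowers $\Phi$ by at least $(\|\nabla\Phi\|^2-9\epsilon/16)/(2L_\Phi)$. After $K\ge5L_\Phi(\Phi(x_0)-\inf\Phi)/\epsilon$ steps, the average squared hypergradient norm is at most $\epsilon$. With the usual scaling $L_\Phi=\mathcal O(\kappa^3)$, the subroutine uses $\tilde{\mathcal O}(\kappa^5\epsilon^{-1})$ gradients in total.

**Theoretical comparisons.** The corresponding bound of Fang et al. (2025) is $\tilde{\mathcal O}(\kappa^6\epsilon^{-2})$. Its constant depends on $n$, and it concerns the iterate closest to the unknown $A^{-1}d$. Ours is dimension-free and concerns the last iterate. It does not improve on the $\mathcal O(\kappa^{3.5}\epsilon^{-1})$ Hessian-vector products needed with conjugate gradients (Ji et al., 2021). Relative to Guo and Lewis (2018), Theorems 3.3 and 3.4 extend convergence beyond quadratics, and Theorem 3.7 identifies exactly the dimensions in which their termination theorem holds.

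## 4 Toy example

Bias and instability both occur for a regularized logistic loss. Take

$$f(x,y)=\ln(1+\exp y)+\frac{y^2}{200}-xy,\qquad F(x,y)=dy,\qquad d=0.56-\frac1{1+\exp6}\approx0.5575.$$

Choose $x$ so that $y^*(x)=-6$, and place the anchor there. The hypergradient is $A^{-1}d\approx44.7$, and its qNBO estimate is $u_k$.

Since $\varphi'(6)=d$, the only possible limit for $\xi=1$ is $u(1)=6$. Moreover, $E(6,1)=6\cdot0.26/d\approx2.8$. The fixed point is therefore repelling, and the iterates converge only if they hit it exactly. The normalized rule with $h=0.01$ instead gives $u_1=d/m(h,1)$, whose relative error is about $0.1\%$.

## 5 Conclusion

BFGS updating at a frozen anchor corrects every direction except the length of the probe. Under the constant rule, this length follows a scalar recursion, which produces the threshold $\kappa=2$. Fixing its component along $d$ gives convergence for all smooth strongly convex objectives. The rate in Theorem 3.3 has no explicit constants, and our results do not cover the SR1 update or the rule $\xi_k=\|u_k\|$, which Fang et al. also use.

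## A Outline of appendix

Appendix B.1 proves the normal form and two consequences of it. Appendices B.2 to B.5 prove Theorems 3.3, 3.4, 3.6 and 3.7, in that order.

## B Proofs of the results in Sections 2 and 3

### B.1 Properties of the anchored updates

*Proof of Lemma 2.1.* Drop the index $k$. Dividing $s$ and $p$ by the same number does not change the update, so we may use the pair $(z,g)$. Define $\sigma_+=(1+\delta)/q$ and $\Delta=-\Gamma g/(1+\delta)$, so that $\Gamma g=-q\sigma_+\Delta$. The matrix $V=I-zg^T/q$ satisfies $Vz=0$. Hence

$$
\begin{aligned}
H_+=V\Gamma V^T+\frac{zz^T}q&=\Gamma+\sigma_+(z\Delta^T+\Delta z^T+zz^T)\\
&=(\Gamma-\sigma_+\Delta\Delta^T)+\sigma_+(z+\Delta)(z+\Delta)^T.
\end{aligned} \tag{6}
$$

Since $\Gamma e=0$ and $e^T\Delta=0$, we get $H_+e=\sigma_+(z+\Delta)$, and (4) follows. In particular,

$$\Gamma_+=\Gamma-\frac{\Gamma gg^T\Gamma}{q+g^T\Gamma g},\qquad \Gamma_+g=-\Delta.$$

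The Sherman–Morrison formula and the matrix determinant lemma now give (5). ∎

Put $\theta_k=\|\Delta_k\|/\|z_k\|$ and $t_k=\delta_k/(1+\delta_k)$. By (4),

$$-g_k^T\Delta_k=q_kt_k. \tag{7}$$

Under Assumption 3.1, we also have

$$\mu\|z_k\|^2\le q_k\le L\|z_k\|^2,\qquad\|g_k\|\le L\|z_k\|. \tag{8}$$

**Lemma B.1.** Let Assumption 3.1 hold, with any positive $\xi_k$.

(a) We have $\sum_k\theta_k^2\le L\operatorname{tr}H_0$ and $t_k\le\kappa\theta_k$.

(b) If $\sum_kt_k<\infty$ and $z_k$ is bounded, then $C_k$ converges and $\sum_k\|Pg_k\|^2<\infty$.

*Proof.* (a) Taking traces in (4) gives $\sum_k\sigma_{k+1}\|\Delta_k\|^2\le\operatorname{tr}\Gamma_0\le\operatorname{tr}H_0$. By (4) and (8), $\sigma_{k+1}\ge1/(L\|z_k\|^2)$. This proves the first claim. The second follows from (7) and (8).

(b) By (5), $C_k$ is nondecreasing, and $\det C_k=\det C_0\prod_{i<k}(1-t_i)^{-1}$ is bounded. Thus $C_k$ is bounded and converges. Taking traces in (5) gives $\sum_k\|Pg_k\|^2/q_k<\infty$, and $q_k$ is bounded by (8). ∎

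### B.2 Proof of Theorem 3.3

Put $b=\xi\|d\|$, so that $h_k=b\sigma_k$. For $z\neq0$, let

$$\Psi(z)=\max_{h>0}\{bh-\varphi(hz)\},$$

and let $h^*(z)$ be the maximizer. It solves $z^T\nabla\varphi(hz)=b$. The maximized function vanishes at $h=0$ and has second derivative in $[-L\|z\|^2,-\mu\|z\|^2]$. Therefore

$$\frac2L\le\frac{h^*(z)^2\|z\|^2}{\Psi(z)}\le\frac2\mu,\qquad 0<\Psi(z)\le\frac{b^2}{2\mu\|z\|^2},\qquad h^*(z)\le\frac b{\mu\|z\|^2}. \tag{9}$$

Implicit differentiation gives $\|\nabla\ln h^*(z)\|\le2\kappa/\|z\|$. Write

$$v_k=\frac{z_k}{\|z_k\|},\qquad h_k^*=h^*(z_k)=\frac{r_*(v_k)}{\|z_k\|},\qquad\omega_k=\ln\frac{h_k}{h_k^*}.$$

**Step 1: the probe length tracks the fixed point of its ray.** Let $S$ be the closed hemisphere $\{v:\|v\|=1,\ e^Tv\ge0\}$. Since $r_*(v)\le be^Tv/\mu$, the function $r_*$ extends continuously to $S$, with value $0$ where $e^Tv=0$. Define

$$T_v(\omega)=\ln\frac{m(r_*(v),v)}{m(r_*(v)\exp\omega,\,v)}.$$

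For $e^Tv>0$, this is the map (3) in the coordinate $\omega=\ln(r/r_*(v))$. For $e^Tv=0$, it is identically zero. We have $T_v(0)=0$ and $|T_v|\le\ln\kappa$. Both $T_v(\omega)$ and $T_v'(\omega)=1-E(r_*(v)\exp\omega,v)$ are jointly continuous on $\mathbb R\times S$.

Now $q_k=\|z_k\|^2m(h_k\|z_k\|,v_k)$ and $h_k^*=b/(\|z_k\|^2m(r_*(v_k),v_k))$. Hence (4) gives

$$\omega_{k+1}=T_{v_k}(\omega_k)+\ln(1+\delta_k)+\ln\frac{h_k^*}{h_{k+1}^*}=T_{v_k}(\omega_k)+\mathcal O(\theta_k). \tag{10}$$

The last estimate uses Lemma B.1(a), which gives $\theta_k\to0$, and the bound on $\nabla\ln h^*$. We also have $\|v_{k+1}-v_k\|\le2\theta_k\to0$.

By stability, $|T_v'(0)|<1$ on the compact set $S$. So there are $c_0<1$ and $\eta>0$ such that $|T_v(\omega)|\le c_0|\omega|$ for all $|\omega|\le\eta$ and $v\in S$.

Let $T_v^N$ denote the $N$-fold iterate. The sets $\{(\omega,v):|T_v^N(\omega)|<\eta/2\}$ are open and increase with $N$. By stability, they cover $\mathbb R\times S$. Thus one of them contains the compact set $[-1-\ln\kappa,1+\ln\kappa]\times S$. Fix this $N$.

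By (10), $(\omega_k,v_k)$ lies in that compact set for large $k$. Uniform continuity, applied $N$ times, gives $\omega_{k+N}-T_{v_k}^N(\omega_k)\to0$. Hence $|\omega_k|\le\eta$ for all large $k$. Then $|\omega_{k+1}|\le c_0|\omega_k|+\mathcal O(\theta_k)$. Since $\theta_k$ is square-summable, we conclude that

$$\sum_k\omega_k^2<\infty. \tag{11}$$

**Step 2: the direction increases $\Psi$ up to summable errors.** Let $\hat g_k=\nabla\varphi(h_k^*z_k)/h_k^*$. The derivative of $\nabla\varphi(hz)/h$ with respect to $\ln h$ is

$$\Big(\nabla^2\varphi(hz)-\int_0^1\nabla^2\varphi(thz)\,dt\Big)z,$$

which has norm at most $L\|z\|$. Thus $\|\hat g_k-g_k\|\le L\|z_k\||\omega_k|$. Using smoothness, (7) and (8),

$$
\begin{aligned}
\Psi(z_{k+1})&\ge bh_k^*-\varphi(h_k^*z_{k+1})\\
&\ge\Psi(z_k)-(h_k^*)^2\Big(\hat g_k^T\Delta_k+\frac L2\|\Delta_k\|^2\Big)\\
&\ge\Psi(z_k)+(h_k^*)^2\|z_k\|^2\Big(\mu t_k-L|\omega_k|\theta_k-\frac L2\theta_k^2\Big).
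\end{aligned}
$$

By (9), this implies

$$\frac{\Psi(z_{k+1})}{\Psi(z_k)}\ge1+\frac{2t_k}\kappa-2\kappa|\omega_k|\theta_k-\kappa\theta_k^2.$$

The two negative terms are summable and $t_k$ is square-summable, by (11) and Lemma B.1(a). Taking logarithms and summing gives $\ln\Psi(z_k)\ge\frac2\kappa\sum_{i<k}t_i-\mathcal O(1)$. The upper bound on $\Psi$ in (9) now yields

$$\frac2\kappa\sum_{i<k}t_i+2\ln\|z_k\|\le\mathcal O(1).$$

Both terms are nonnegative, so Lemma B.1(b) applies.

**Step 3: convergence.** Let $s_*=\xi u(\xi)$ and $w_k=\nabla\varphi(s_k)-be$. The sequences $z_k$, $h_k^*$ and $h_k$ are bounded. Hence

$$Pw_k=h_kPg_k\qquad\text{and}\qquad z_k^Tw_k=z_k^T\big(\nabla\varphi(h_kz_k)-\nabla\varphi(h_k^*z_k)\big)=\mathcal O(|\omega_k|)$$

are square-summable. So is $e^Tw_k=z_k^Tw_k-z_k^TPw_k$. Since $\|s_k-s_*\|\le\|w_k\|/\mu$, this proves $\sum_k\|u_k-u(\xi)\|^2<\infty$.

We have $be^Ts_*=s_*^T\nabla\varphi(s_*)>0$. Thus $\sigma_k=e^Ts_k/b$ has a positive limit and $z_k$ converges. As $C_k$ also converges, $H_k\to H_\infty\succ0$.

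**Step 4: the rate.** The secant equation $H_{k+1}p_k=s_k$ gives $s_{k+1}=s_k-H_{k+1}w_k$. Hence

$$s_{k+1}-s_*=(R+o(1))(s_k-s_*),\qquad R=I-H_\infty\nabla^2\varphi(s_*).$$

The matrix $R$ is diagonalizable with real eigenvalues $\lambda_j<1$. Suppose that none equals $-1$. Let $a_k$ be the coordinate vector of $s_k-s_*$ in an eigenbasis, and put $W_k=\sum_ja_{k,j}^2/(1-\lambda_j^2)$.

For large $k$ we have $W_{k+1}\le W_k-\|a_k\|^2/2$. Since $W_k\to0$, it follows that $W_{k+1}\ge0$, and so $\|a_k\|^2/2\le W_k\le\mathcal O(\|a_k\|^2)$. Therefore $W_k$ decreases geometrically, and $a_k\to0$ R-linearly. ∎

### B.3 Proof of Theorem 3.4

**Sufficiency.** Keep $b=\xi\|d\|$, and fix a unit vector $v$ with $v^Td>0$. The map (3) takes values in $(0,b/\mu]$. Suppose that $E(r,v)<2$ on this interval. Since $E$ is positive and continuous with $E(0,v)=1$, the map is then a contraction on this interval in the variable $\ln r$. Hence $v$ is stable.

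Write $c(r)=v^T\nabla^2\varphi(rv)v$, so that $m(r,v)$ is the mean of $c$ on $[0,r]$. It remains to prove $c(r)<2m(r,v)$ for $0<r\le b/\mu$.

In case 1, $c$ takes values in $[\mu,2\mu]$. The inequality could fail only if $c(r)=2\mu$ while the mean of $c$ is $\mu$. Continuity excludes this.

In case 2, write $c(r)=\mu+\rho a$ with $a\ge0$. For $\tau\in[0,r]$ we have $c(\tau)\ge\max\{\mu,\,c(r)-\rho(r-\tau)\}$. If $a\ge r$, this gives $m\ge\mu+\rho a/2>c(r)/2$. If $a<r$, it gives $m\ge\mu+\rho a^2/(2r)$, and so

$$2m-c(r)\ge\mu-\rho a+\rho a^2/r\ge\mu-\rho r/4>0.$$

**Sharpness.** Take $\varphi(s)=\varphi_1(e^Ts)+\frac\mu2\|Ps\|^2$, with $\varphi_1(0)=\varphi_1'(0)=0$, and $H_0=\eta I$. By (4), $z_k=e$ for all $k$, and $h_k$ follows (3) with $v=e$ and $h_0=b\eta$.

Suppose that $\varphi_1''$ is nondecreasing and that $E(r_*,e)>2$. Then $r_*$ is repelling, so an orbit can converge only by hitting $r_*$. Moreover, $m(\cdot,e)$ is nondecreasing and strictly increasing near $r_*$, so $r_*$ is its own only preimage. The run thus converges only for $\eta=r_*/b$. We give two such functions.

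For $\kappa>2$, choose a smooth nondecreasing $c:\mathbb R\to[\mu,L]$ with bounded derivative and $c(1)>2\int_0^1c$. Set $r_*=b/\int_0^1c$ and $\varphi_1''(r)=c(r/r_*)$. Then $\varphi_1'(r_*)=b$ and $E(r_*,e)>2$.

For the constant in case 2, let $\mu=\rho=1$ and $b>6$. Take $\varphi_1''(r)=1+\min\{(r-2)_+,b\}$. On $[2,b+2]$ we have $\varphi_1'(r)=r+(r-2)^2/2$, and $E(r,e)>2$ there exactly when $r>4$. Since $\varphi_1'(4)=6$, the fixed point lies in $(4,b]$. ∎

### B.4 Proof of Theorem 3.6

Put $\psi(z)=\varphi(hz)/h^2$ and $\psi_k=\psi(z_k)$. The function $\psi$ has the same constants $\mu,L$ as $\varphi$, and $g_k=\nabla\psi(z_k)$. Convexity and strong convexity give

$$q_k\ge\psi_k\ge\frac\mu2\|z_k\|^2\ge\frac\mu2. \tag{12}$$

Let $z_*$ minimize $\psi$ on the hyperplane $e^Tz=1$. Then $\nabla\psi(z_*)=q_*e$, where $q_*=z_*^T\nabla\psi(z_*)\ge\mu\|z_*\|^2$. Define $u_h=\|d\|z_*/q_*$. This vector solves (2) with $\xi=hq_*/\|d\|$.

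**Part 1.** Smoothness, (7) and (12) give $\psi_{k+1}\le\psi_k(1-t_k+\kappa\theta_k^2)$. Therefore

$$\frac\mu2\|z_k\|^2\le\psi_0\exp\Big(\kappa\sum_{i<k}\theta_i^2-\sum_{i<k}t_i\Big).$$

By Lemma B.1(a), $z_k$ is bounded and $\sum_k t_k<\infty$. Lemma B.1(b) gives $Pg_k\to0$, so $z_k\to z_*$ by strong convexity. By (4), $\sigma_k\to1/q_*$, and hence $u_k\to u_h$.

If the Hessian is $\rho$-Lipschitz, then $\|Az_*-q_*e\|\le\rho h\|z_*\|^2/2$. Multiplying by $\|d\|/q_*$ gives $\|Au_h-d\|\le\rho h\|d\|/(2\mu)$, which implies the stated bound.

**Part 2.** Here $z_0=e$, $\psi_0\le L/2$ and $C_k\succeq C_0=LI$. For $\lambda\ge L$ we have

$$\frac1\lambda-\frac L{2\lambda^2}\ge\frac1{\lambda+L}.$$

Combining this with smoothness and (5),

$$\psi_{k+1}\le\psi_k-(Pg_k)^T(C_{k+1}+LI)^{-1}Pg_k. \tag{13}$$

Since $q_k\ge\psi_k$, the matrix determinant lemma yields

$$\frac{\psi_{k+1}}{\psi_k}\le1-\frac{(Pg_k)^T(C_{k+1}+LI)^{-1}Pg_k}{q_k}=\frac{\det(C_k+LI)}{\det(C_{k+1}+LI)}.$$

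Thus $\psi_k\det(C_k+LI)$ is nonincreasing, and $\det\big((C_k+LI)/(2L)\big)\le\psi_0/\psi_k\le\kappa$. All eigenvalues of the matrix in this determinant are at least $1$. Hence $C_k+LI\preceq2\kappa LI$.

Insert this bound into (13), and use $\|Pg_k\|^2\ge2\mu(\psi_k-\psi(z_*))$. We obtain

$$\psi_{k+1}-\psi(z_*)\le(1-\kappa^{-2})(\psi_k-\psi(z_*)),\qquad\|z_k-z_*\|^2\le\kappa(1-\kappa^{-2})^k.$$

To pass from $z_k$ to $u_{k+1}$, use $H_{k+1}g_k=z_k$ to write

$$u_{k+1}-u_h=\frac{\|d\|}{q_*}\Big(z_k-z_*-H_{k+1}\big(\nabla\psi(z_k)-\nabla\psi(z_*)\big)\Big).$$

The oblique projection $V$ in (6) has norm at most $\|g_k\|\|z_k\|/q_k$, and cocoercivity gives $\|g_k\|^2\le Lq_k$. Since $\|\Gamma_k\|\le1/L$, (6) yields $\|H_{k+1}\|\le2\|z_k\|^2/q_k\le2/\mu$. Therefore

$$\|u_{k+1}-u_h\|\le\frac{\|d\|}\mu(1+2\kappa)\|z_k-z_*\|,$$

which proves part 2.

**Part 3.** We build a function on which $C_k$ first grows to order $\kappa^2$, after which the iterates enter a region of curvature $1$. Choose coordinates with $e=(1,0)$, and let $\Lambda=\kappa/24\ge8$. Define

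$$\mathcal K=\{(\alpha,\beta):\beta\ge0,\ \alpha\le-\tfrac23\beta^{3/2}\},\qquad\chi(p)=\tfrac12\|p\|^2-\tfrac12\operatorname{dist}(p,\mathcal K)^2.$$

The set $\mathcal K$ is closed and convex and contains $0$. So $\chi$ is convex, and its gradient is the projection onto $\mathcal K$, which is $1$-Lipschitz. Set

$$\psi(\alpha,\beta)=\tfrac12\alpha^2+\tfrac12(2\alpha+\beta)^2+\Lambda\chi(\alpha,\alpha+\beta),\qquad\varphi(s)=h^2\psi(s/h).$$

The Hessian of the quadratic part has eigenvalues $3\pm2\sqrt2\in[1/6,6]$. The last term has a $3\Lambda$-Lipschitz gradient. Assumption 3.1 thus holds with $\mu=1/6$ and $L=4\Lambda=\kappa/6$.

The outward normal of $\mathcal K$ at $(-\frac23\tau^3,\tau^2)$ is $(1,\tau)$ for $\tau>0$. It follows that $\nabla\chi(1,w)=(-\frac23\tau^3,\tau^2)$, where $\tau=0$ for $w\le0$, and $\tau>0$ solves $w=\tau+\tau^2+\frac23\tau^4$ for $w>0$.

Write $z_k=(1,w_k-1)$, and let $\tau_k$ correspond to $w_k$. Then $w_0=1$ and $C_0=4\Lambda$, and (5) becomes

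$$C_{k+1}=C_k+\gamma_k^2/q_k,\qquad w_{k+1}=w_k-\gamma_k/C_{k+1},$$

where

$$\gamma_k=\Lambda\tau_k^2+1+w_k,\qquad q_k=\Lambda\tau_k^2(w_k-\tfrac23\tau_k)+1+(1+w_k)^2.$$

The minimizer on the hyperplane has $w=-1$. So $u_h=\|d\|(1,-2)$, and $w_k\to-1$ by part 1.

All implied constants below are absolute. Suppose that $\Lambda^{-1/3}\le w_k\le1$. Then $w_k/3\le\tau_k\le w_k$ and $\tau_k=w_k+\mathcal O(w_k^2)$. Hence

$$0<w_k-w_{k+1}\le\frac{\Lambda w_k^2+2}{4\Lambda}\le\frac{w_k^2}2,\qquad\frac{q_k}{\gamma_k}\le\frac{w_k}3\Big(1+\mathcal O\Big(w_k+\frac1{\Lambda w_k^3}\Big)\Big).$$

The first estimate gives $1/w_{k+1}-1/w_k\le1$. Together with the second, it yields

$$\ln\frac{C_{k+1}}{C_k}\ge1-\frac{C_k}{C_{k+1}}=\frac{\gamma_k}{q_k}(w_k-w_{k+1})\ge\int_{w_{k+1}}^{w_k}\Big(\frac3w-\mathcal O\Big(1+\frac1{\Lambda w^4}\Big)\Big)dw.$$

Let $N$ be the first index with $w_N<\Lambda^{-1/3}$. Then $w_N\ge\Lambda^{-1/3}/2$. Summing over $k<N$ gives $\ln(C_N/C_0)\ge\ln\Lambda-\mathcal O(1)$. Thus $C_k\ge\kappa^2/c$ for all $k\ge N$, with an absolute constant $c$.

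A step from a positive $w_k$ has length below $1/2$. So the first nonpositive $w_k$ is at least $-1/2$, and it occurs after index $N$. From then on, $1+w_{k+1}=(1-1/C_{k+1})(1+w_k)$. Therefore, when $\kappa^2>c$,

$$1+w_k\ge\tfrac12(1-c/\kappa^2)^k\qquad\text{for all }k.$$

Finally, the inner products of $u_k-u_h$ with $(1,0)$ and $(2,1)$ are $\|d\|(\sigma_k-1)$ and $\|d\|\sigma_k(1+w_k)$. Use the first if $\sigma_k<1/2$ and the second otherwise. As $4\sqrt5<10$, part 3 follows. ∎

### B.5 Proof of Theorem 3.7

Replacing $f$ by $f/\|d\|$ and $H_0$ by $\|d\|H_0$ leaves the probes unchanged. We may therefore assume $d=e$. Then $s_k=\sigma_kz_k$ and $p_k=\nabla f(y+s_k)+e$. Put $a_k=p_k^Tz_k$ and $B_k=H_k^{-1}$. Equation (4) and the standard trace and determinant formulas for BFGS give

$$\sigma_{k+1}=\frac{\sigma_k}{a_k}+\frac{p_k^T\Gamma_kp_k}{a_k^2},\qquad\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac1{\sigma_k}+\frac{\|p_k\|^2}{a_k\sigma_k},\qquad\det B_{k+1}=a_k\det B_k. \tag{14}$$

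For parts 1 and 2, suppose that descent is never found. Then $a_k\sigma_k=p_k^Ts_k>\varphi(s_k)\ge\sigma_k$, so $a_k>1$.

Choose $r>0$ such that $\|\nabla\varphi(s)\|^2\le1/2$ for $\|s\|\le r$. Call step $k$ *short* if $\|s_k\|\le r$, and *long* otherwise. A short step lowers $\operatorname{tr}B_k$ by at least $1/(2\sigma_k)\ge1/(2r)$. There are therefore infinitely many long steps.

The function $s^T\nabla\varphi(s)-\varphi(s)$ is continuous, positive for $s\ne0$, and nondecreasing along rays. So it is at least some $c_1>0$ for $\|s\|\ge r$. Hence

$$(a_k-1)\sigma_k\ge c_1\quad\text{at every long step.} \tag{15}$$

**Part 1.** Suppose that the probes are bounded. By (14) and (15), each long step multiplies $\det B_k$ by at least a constant greater than $1$, and adds at most a constant to $\operatorname{tr}B_k$. Short steps raise the determinant and lower the trace. This contradicts $\det B_k\le(\operatorname{tr}B_k)^n$.

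Under Assumption 3.1, (4) and (8) give $\|s_{k+1}\|\le(1+\delta_k)(1+\theta_k)/\mu$. This is bounded by Lemma B.1(a).

**Part 2.** For $n=1$, (14) shows that $\|s_k\|=\sigma_k$ decreases, so part 1 applies. This case is due to Guo and Lewis. Now let $n=2$.

*Step 1: a geometric estimate.* We claim that, for some $c_2>0$,

$$\nabla f(y+s)^Ts\ge c_2\|\nabla f(y+s)\|\quad\text{whenever }\|s\|\ge r\text{ and }f(y+s)\ge f(y). \tag{16}$$

For such $s$, the left side is nonnegative by convexity. The gradient is nonzero because $y$ is not a minimizer.

If the claim fails, there are such points $s^j$ whose normalized gradients $\nu_j$ satisfy $\nu_j^Ts^j\to0$. Pass to a subsequence with $\nu_j\to\nu$, $\ s^j/\|s^j\|\to v$ and $f(y+s^j)\to\ell\in[f(y),\infty]$. Then $\nu^Tv=0$.

By convexity, $\nu^Tw\le0$ for every $w$ with $f(y+w)<\ell$. These $w$ cannot fill a neighborhood of $0$, so $\ell=f(y)$. They include small positive multiples of every $w$ with $e^Tw>0$, so $\nu=-e$. Thus $e^Tv=0$, and strict convexity gives $f(y+rv)>f(y)$. But convexity on the segments $[y,y+s^j]$ gives $f(y+rv)\le\ell=f(y)$. This contradiction proves (16).

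*Step 2: $\sigma_k$ is bounded.* Let $D_k=\det H_k$. Since $n=2$, we have $\Gamma_k=(D_k/\sigma_k)P$. At a long step, (16) gives

$$\|Pp_k\|\le\|\nabla f(y+s_k)\|\le(a_k-1)\sigma_k/c_2.$$

Substituting this into (14) and using $D_{k+1}=D_k/a_k$,

$$\frac{\sigma_{k+1}}{\sigma_k}\le1-\Big(1-\frac1{a_k}\Big)\Big(1-\frac{D_k-D_{k+1}}{c_2^2}\Big).$$

The sequence $D_k$ is positive and decreasing, so $D_k-D_{k+1}\to0$. Hence $\sigma_{k+1}\le\sigma_k$ at all sufficiently late long steps. At a short step, $\sigma_{k+1}\le r+\|\Gamma_0\|$. Thus $\sigma_k$ is bounded.

*Step 3: $H_k$ is bounded.* By (15) and Step 2, long steps have $a_k\ge1+c_3$ for some $c_3>0$. They also have $\|p_k\|\le1+a_k\sigma_k/c_2$ and $a_k\sigma_k\ge c_1$, so they add $\mathcal O(a_k)$ to the trace.

Suppose that $N\ge1$ long steps precede step $k$, and let $\bar a$ be the largest $a_i$ among them. Then

$$\operatorname{tr}B_k=\mathcal O(N\bar a),\qquad\det B_k\ge\bar a(1+c_3)^{N-1}\det B_0.$$

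In dimension two, $\operatorname{tr}H_k=\operatorname{tr}B_k/\det B_k$, which is therefore bounded. So $s_k=H_ke$ is bounded, contradicting part 1.

**Part 3.** We prescribe a run in $\mathbb R^3$ with anchor $y=0$, and then construct a function that produces it.

*Step 1: the run.* Let $e,e_1,e_2$ be an orthonormal basis. Put $v_k=e_1$ for even $k$ and $v_k=e_2$ for odd $k$. Define

$$\sigma_k=32^k,\qquad Y_k=20\cdot16^k,\qquad\gamma_k=\frac{126\,\sigma_k}{Y_k^2},\qquad\alpha=\frac2{85},\qquad\beta=\frac{168}{85},$$

and

$$p_k=\alpha e+Y_kv_k,\qquad z_k=e+\frac\beta{Y_k}v_k+\frac\beta{Y_{k+1}}v_{k+1},\qquad\Gamma_k=\gamma_kv_kv_k^T+\gamma_{k+1}v_{k+1}v_{k+1}^T.$$

With $g_k=p_k/\sigma_k$, we get $a_k=\alpha+\beta=2$, $\ q_k=2/\sigma_k$ and $\delta_k=63$. So the update (4) multiplies $\sigma_k$ by $32$, adds $-\frac{63}{32Y_k}v_k$ to $z_k$, and replaces $\gamma_k$ by $\gamma_k/64$. Since $\beta-\frac{63}{32}=\frac\beta{256}$ and $\gamma_k/64=\gamma_{k+2}$, the result is exactly the data with index $k+1$.

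Set $H_0=\Gamma_0+z_0z_0^T$ and $s_k=\sigma_kz_k$, and note that $\|s_k\|\le1.01\sigma_k$. It remains to find a suitable $\varphi$ with $\nabla\varphi(s_k)=p_k$ and $\varphi(s_k)\ge\frac54\sigma_k$.

*Step 2: compatibility with convexity.* Let $\ell_k(s)=p_k^Ts-\sigma_k/2$, so that $\ell_k(s_k)=\frac32\sigma_k$. We claim that, for $i\ne k$,

$$\ell_i(s_i)-\ell_k(s_i)=\sigma_i\big(\tfrac32-p_k^Tz_i\big)+\tfrac12\sigma_k\ \ge\ 2^{-10}\max\{\sigma_i,\sigma_k\}. \tag{17}$$

If $i>k$, then $p_k^Tz_i\le\alpha+\beta/256=1/32$, and the gap exceeds $\sigma_i$. If $i=k-l$ with $l\ge1$, then $p_k^Tz_i\le2\cdot256^{\lfloor l/2\rfloor}$, and there are three cases:

- For $l=1$, the gap is at least $(\sigma_k-\sigma_i)/2\ge\sigma_k/4$.
- For $l=2$, it is at least $\frac32\sigma_i\ge2^{-10}\sigma_k$.
- For $l\ge3$, we have $\sigma_ip_k^Tz_i\le2^{1-l}\sigma_k$, so the gap is at least $\sigma_k/4$.

This proves (17).

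*Step 3: smoothing.* The function $\vartheta(s)=\sqrt{1+\|s\|^2}-1$ has a positive definite Hessian and satisfies $\|\nabla\vartheta\|\le1$. For a small $\eta>0$, define

$$\tilde\ell_k(s)=\ell_k(s)-\eta\nabla\vartheta(s_k)^Ts,\qquad M(s)=\max\Big\{0,\ \tfrac54\|s\|-1,\ \sup_k\tilde\ell_k(s)\Big\}.$$

The function $M$ is convex, and it is finite because $\|p_k\|=o(\sigma_k)$.

Passing from $\ell_k$ to $\tilde\ell_k$ changes the value at $s_i$ by at most $1.01\eta\sigma_i$. So, for small $\eta$, the gaps in (17) remain at least $2^{-11}\max\{\sigma_i,\sigma_k\}$. At $s_i$, the piece $\tilde\ell_i$ also exceeds the first two pieces of $M$ by at least $\sigma_i/10$. At the origin, the zero piece exceeds $\tilde\ell_k$ by $\sigma_k/2$ and the second piece by $1$.

The slope of $\tilde\ell_k$ is $\mathcal O(\sigma_k)$. Hence there is a single radius $r_0>0$ such that $M=\tilde\ell_i$ within distance $r_0$ of each $s_i$, and $M=0$ within distance $r_0$ of the origin.

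Let $\bar M$ be the convolution of $M$ with an even $C^\infty$ probability density supported in the ball of radius $r_0/2$. Then $\bar M$ is smooth and convex, and $\bar M\ge M$ by Jensen's inequality. It equals $M$ near the origin and near every $s_i$. The function $\varphi=\bar M+\eta\vartheta$ therefore satisfies

$$\nabla^2\varphi\succ0,\qquad\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\nabla\varphi(s_k)=p_k,\qquad\varphi(s_k)\ge\tfrac54\sigma_k.$$

Set $f(s)=\varphi(s)-e^Ts$. It is coercive because $f(s)\ge\|s\|/4-1$. Its run from $H_0$ is the one in Step 1, and $f(s_k)\ge32^k/4>f(0)$ for all $k$.

The change of variables $s=H_0^{1/2}\hat s$ turns the initial matrix into $I$. For $n>3$, add half the squared norm of the extra coordinates, in which the probes remain zero. ∎
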